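# The minimum entropy contrast in the low-noise limit: blind extraction of sparse, singular and digital sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the minimum entropy contrast extracts $E$ out of $N$ independent sources as Gaussian sensor noise vanishes. The sources have finite variance, at least $E$ of them are non-Gaussian, and their laws are otherwise arbitrary. Call a source *digital* if it is discrete with finite Shannon entropy. We prove that the global maxima approach extracting solutions for every invertible mixture if and only if at most one source is digital. The same holds for boundedly invertible convolutive mixtures of temporally i.i.d. sources. For instantaneous mixtures with several digital sources we identify the limiting criterion. If all sources share a finite-alphabet law of sufficiently large entropy, extraction succeeds at any fixed condition number below $\sqrt3$ when $E<N$, and below $2+\sqrt3$ when $E=N$. Both constants are sharp. With one output and a large uniform, equally spaced alphabet, the contrast selects an integer combination of the sources and approximately solves a shortest lattice vector problem.

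## 1 Introduction

The minimization of the output entropy is one of the oldest criteria of blind signal processing. It appears in blind deconvolution [1], in projection pursuit [2] and in independent component analysis [3].

Cruces, Cichocki and Amari [4] showed that it can extract a group of sources at once. Among $E$ uncorrelated outputs of unit variance, the sum of the marginal entropies is smallest at the $E$ sources of least entropy. Related contrasts were obtained by Pham [5] and by Rioul and Zamir [6]. These proofs concern noiseless mixtures of sources with finite differential entropy.

The aims of [4] go further. Its abstract singles out sparse sources and announces success in the low-noise limit whenever the desired sources are non-Gaussian, and communications is one of its applications. But a source which is exactly zero part of the time, or which takes values in a constellation, has differential entropy $-\infty$. For such sources only the noise makes the contrast finite, and the limit cannot be taken by continuity.

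Earlier work does not decide the question. Maxima of constant modulus criteria have been compared with Wiener receivers [7], but those criteria are polynomial and remain continuous as the noise vanishes. Vrins, Pham and Verleysen [8] found mixing *local* minima of the entropy for multimodal sources. The leading term of the entropy at low noise is given by the information dimension (see [9]), but dimension need not increase under mixing. What has to be compared is the increase of entropy caused by mixing and the bounded decrease that a filter obtains by collecting less noise.

The objective of this paper is to settle the low-noise limit for arbitrary source laws of finite variance, at least $E$ of them non-Gaussian, under nondegenerate Gaussian noise. The answer is a counterpart of the familiar restriction on Gaussian sources: *the contrast works for every channel if and only if at most one source is digital*. Sparse sources with a continuous component, fractal sources, and even discrete sources of infinite entropy are covered by the positive part. With two or more digital sources the global maxima can converge to combinations of them. For large uniform, equally spaced alphabets, the combination found with one output is of the kind used by integer-forcing receivers [10], although the contrast knows neither the channel nor the alphabet.

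Section 2 gives the model and basic results. Section 3 studies the cost of mixing two sources, and Section 4 proves the main theorem. Section 5 treats digital sources, and Section 6 treats blind deconvolution. Section 7 presents the conclusions.

## 2 Signal model and basic results

All signals are real and logarithms are natural. The sources $\mathbf s=[s_1,\dots,s_N]^T$ are independent, with zero mean and unit variance. We observe

$$\mathbf x=\mathbf A\mathbf s+\sigma\mathbf v ,$$

where $\mathbf A$ is a nonsingular $N\times N$ matrix and $\mathbf v$ is an independent zero-mean Gaussian vector with nonsingular covariance $\mathbf R$. We call $(\mathbf A,\mathbf R)$ the channel. For $1\le E\le N$ outputs $\mathbf y=\mathbf W\mathbf x$, the contrast of [4] is

$$\Psi_{ME}(\mathbf y)=-\sum_{i=1}^E h(y_i)\quad\text{subject to}\quad \mathrm{Cov}(\mathbf y)=\mathbf I_E. \tag{1}$$

Let $\mathbf G=\mathbf W\mathbf A$ have rows $\mathbf g_i$. Put $\mathbf Q=\mathbf A^{-1}\mathbf R\mathbf A^{-T}$ and $\|\mathbf g\|_Q^2=\mathbf g\mathbf Q\mathbf g^T$, and write $|\mathbf g|$ for the Euclidean norm. Then

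$$\mathbf G(\mathbf I+\sigma^2\mathbf Q)\mathbf G^T=\mathbf I_E,\qquad y_i\overset{d}{=}\mathbf g_i\mathbf s+\sigma\|\mathbf g_i\|_Q\,Z. \tag{2}$$

Here and below, $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables, independent of everything else. Pre-whitening does not remove $\mathbf Q$, since it colours the noise. The *condition number* of the channel is $\kappa=(\lambda_{\max}(\mathbf Q)/\lambda_{\min}(\mathbf Q))^{1/2}$. For white noise it is the condition number of $\mathbf A$.

**Definition 1.** A *maximizing sequence* consists of noise levels $\sigma\to0$ and matrices $\mathbf G$ satisfying (2) whose contrast is within $o(1)$ of its supremum. An *extraction matrix* has rows $\pm\mathbf e_j$ with distinct indices $j$. The contrast is *consistent* for a channel if every limit point of every maximizing sequence is an extraction matrix.

We set $h(U)=-\infty$ if $U$ has no density, and we set the Shannon entropy $H(U)=\infty$ if $U$ is not discrete.

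**Definition 2.** A variable $U$ of finite variance is *digital* if $H(U)<\infty$, *regular* if $h(U)>-\infty$, and *intermediate* otherwise.

We write $h_\tau(U)=h(U+\tau Z)$ and denote Fisher information by $J$. We use the lower semicontinuity of relative entropy and mutual information under weak convergence, together with the following classical facts [11, 6].

**Theorem 1 (Entropy power inequality).** *Let $U,V$ be independent vectors in $\mathbb R^d$ with finite variances and finite differential entropies. Then*

$$e^{2h(U+V)/d}\ge e^{2h(U)/d}+e^{2h(V)/d}.$$

*For $d=1$ and smooth positive densities, equality requires Gaussian variables, and $J(aU+bV)\le a^2J(U)+b^2J(V)$ whenever $a^2+b^2=1$. For any scalar $U$ of finite variance, $dh_\tau(U)/d(\tau^2)=\frac12J(U+\tau Z)\le\frac1{2\tau^2}$.*

Let $U_k$ be independent with zero mean and unit variance, and let $\sum a_k^2=1$. Applying Theorem 1 to the variables $U_k+\tau Z_k$, and then Jensen's inequality, gives

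$$h_\tau\Big(\sum_k a_kU_k\Big)\ \ge\ \tfrac12\log\sum_k a_k^2e^{2h_\tau(U_k)}\ \ge\ \sum_k a_k^2h_\tau(U_k). \tag{3}$$

Infinite sums are allowed, because discarding independent summands cannot increase the entropy.

**Lemma 1.** *Let $U,U'$ have finite variance.*

1. *If $\tau\le\tau'$, then $0\le h_{\tau'}(U)-h_\tau(U)\le\log(\tau'/\tau)$.*
2. *If $\mathbb E(U-U')^2\le\varepsilon^2\tau^2$, then $|h_\tau(U)-h_\tau(U')|\le\varepsilon+\varepsilon^2/2$.*
3. *As $\tau\downarrow0$, we have $h_\tau(U)\downarrow h(U)$ and $h_\tau(U)-h(\tau Z)\uparrow H(U)$.*

*Proof.* Part 1 follows by integrating the last assertion of Theorem 1.

Part 2 is a variant of an argument in [12]. The density $p$ of $U+\tau Z$ satisfies $(-\log p)''\le\tau^{-2}$. Hence, by Taylor's formula,

$$h_\tau(U')\le-\mathbb E\log p(U'+\tau Z)\le h_\tau(U)+\mathbb E\Big|(U'-U)\frac{p'}{p}(U+\tau Z)\Big|+\frac{\varepsilon^2}2 .$$

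The middle term is at most $\varepsilon\tau J(U+\tau Z)^{1/2}\le\varepsilon$. Now exchange $U$ and $U'$.

For part 3, note that $h_\tau(U)\ge h(U)$ and that $h_\tau(U)-h(\tau Z)=I(U;U+\tau Z)\le H(U)$. The reverse inequalities hold in the limit by lower semicontinuity, of the divergence from a Gaussian law and of the mutual information respectively. □

Order the three classes as digital, intermediate, regular. By part 3, if $V$ lies in a later class than $U$, then

$$h_\tau(V)-h_\tau(U)\to+\infty\qquad(\tau\to0). \tag{4}$$

## 3 The cost of mixing two sources

The quantities $I(U;U+V)$ and $I(V;U+V)$ measure the growth of entropy under addition [13], and they are defined for all laws. The next theorem says when they are finite. Its proof adapts the idea behind the Mackey–Weil converse of Haar's theorem [14].

For a measure $\mu$, let $\mu^t$ be its translate by $t$. The total variation norm $\|\cdot\|$ is normalized so that mutually singular laws are at distance 2.

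**Theorem 2.** *Let $U,V$ be independent real variables of finite variance. Then $I(U;U+V)$ and $I(V;U+V)$ are both finite if and only if $U,V$ are both digital or both regular.*

*Proof.* Sufficiency follows from $I(U;U+V)\le H(U)$ in the digital case and from $I(U;U+V)=h(U+V)-h(V)$ in the regular case.

For necessity, let $\mu_U,\mu_V,\nu$ be the laws of $U,V,U+V$, and put

$$\rho(t)=\|\nu-\nu^t\| .$$

Then $\rho(t-t')$ is a translation-invariant metric on $\mathbb R$. The function $\rho$ is lower semicontinuous, being a supremum of continuous functions. It is positive for $t\neq0$ and tends to 2 at infinity. Consequently, closed $\rho$-balls are closed sets, and $\rho(t_n)\to0$ implies $t_n\to0$.

Since $I(U;U+V)<\infty$, we have $\mu_V^u\ll\nu$ for all $u$ in a set $S_U$ of full $\mu_U$-measure. The space $L^1(\nu)$ is separable, and $\rho(u-u')\le\|\mu_V^u-\mu_V^{u'}\|$. Thus $S_U$ is $\rho$-separable. The same holds for the corresponding set $S_V$, and hence for $S_U+S_V$. It follows that, for every $n$, countably many closed $\rho$-balls of radius $1/n$ carry all the mass of $\nu$.

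*Case 1: $\inf_{t\ne0}\rho(t)>0$.* Small balls are single points, so $\nu$ is discrete. Since translates of $\mu_U$ and $\mu_V$ are absolutely continuous with respect to $\nu$, both variables are discrete. If $V$ has an atom of mass $\alpha$ and $B$ is its indicator, then

$$I(U;U+V)\ge I(U;U+V,B)-\log2\ge\alpha H(U)-\log2. \tag{5}$$

So $U$ is digital, and by symmetry so is $V$.

*Case 2: there are $t_n>0$ with $\rho(t_n)\to0$.* For each $n$, choose finitely many closed balls of radius $1/n$ which cover all but $2^{-n}/4$ of the mass of $\nu$. The intersection $K$ of these finite unions is $\rho$-totally bounded, and $\nu(K)\ge3/4$. If $\rho(t)<1/2$, then $\nu(K+t)>1/2$, so $t\in K-K$. Therefore the ball $\{\rho<1/2\}$ is totally bounded.

Fix $0<\varepsilon<1/4$. Let $u_n$ be the first positive multiple of $t_n$ with $\rho(u_n)>\varepsilon$. For large $n$ we have $\rho(u_n)\le\varepsilon+\rho(t_n)<1/2$.

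No subsequence of $(u_n)$ tends to zero. Otherwise, total boundedness would give a further subsequence along which $\nu^{u_n}$ converges in norm. Its limit would be the weak limit $\nu$, contradicting $\rho(u_n)>\varepsilon$.

Hence $u_n\ge c$ for some $c>0$. Every $t\in[0,c)$ is then a limit of multiples of $t_n$ at which $\rho\le\varepsilon$, so $\rho(t)\le\varepsilon$. Thus $\nu$ is within $\varepsilon$ of its convolution with the uniform law on $[0,c)$. As $\varepsilon$ is arbitrary, $\nu$ has a density. Then $U$ and $V$ have densities $f_U,f_V$.

Finally, choose $L$ so that the event $f_V(V)\le L$ has probability $\alpha>0$, and let $V'$ be $V$ conditioned on this event. The density of $U+V'$ is at most $L/\alpha$. By the chain rule,

$$I(V;U+V)\ge\alpha\,I(V';U+V')\ge\alpha\big[\mathbb E\log f_U(U)-\log(L/\alpha)\big].$$

So $U$ is regular, and by symmetry so is $V$. □

For independent $U,V$ of zero mean and unit variance, and for $0<\eta<1$, define

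$$\Delta_\tau(U,V;\eta)=\min_{\substack{a^2+b^2=1\\ \eta\le|b/a|\le1/\eta}}\big[h_\tau(aU+bV)-a^2h_\tau(U)-b^2h_\tau(V)\big].$$

The minimum is attained, by Lemma 1.

**Lemma 2.** *The function $\Delta_\tau$ is nonnegative and nonincreasing in $\tau$. It is positive unless $U,V$ are both Gaussian. It tends to infinity as $\tau\to0$ unless $U,V$ are both digital or both regular.*

*Proof.* The first two assertions follow from Theorem 1, since $U+\tau Z$ is Gaussian only if $U$ is.

For the third, put $U_\tau=U+\tau Z_1$, $V_\tau=V+\tau Z_2$ and $Y_\tau=aU_\tau+bV_\tau$. The bracket equals

$$a^2I(V_\tau;Y_\tau)+b^2I(U_\tau;Y_\tau)+a^2\log|a|+b^2\log|b| .$$

Suppose that $\Delta_\tau$ stays bounded, and take a limit $(a,b)$ of minimizers as $\tau\to0$. Both coordinates are nonzero. By lower semicontinuity, $I(U;aU+bV)$ and $I(V;aU+bV)$ are finite. Now apply Theorem 2. □

The next lemma reduces a mixture of any number of terms to mixtures of two.

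**Lemma 3.** *In (3), suppose that $\max_k a_k^2\le1-\delta$ with $\delta>0$, and put $\eta=\sqrt\delta/2$. Then*

$$h_\tau\Big(\sum_k a_kU_k\Big)\ge\sum_k a_k^2h_\tau(U_k)+\frac\delta2\,\inf_{k\ne l}\Delta_\tau(U_k,U_l;\eta).$$

*Proof.* Arrange the nonzero coefficients by decreasing modulus and group them in consecutive pairs, adding a zero if necessary. Call a pair unbalanced if its second coefficient is smaller in modulus than $\eta$ times its first.

The leading coefficients of successive unbalanced pairs decrease by a factor of at least $1/\eta$. The sum of the squared coefficients in those pairs is therefore at most

$$(1-\delta)\frac{1+\eta^2}{1-\eta^2}\le1-\frac\delta2 .$$

Apply (3) to the normalized pairs. Then use the definition of $\Delta_\tau$ within each balanced pair, and (3) within the others. □

## 4 The minimum entropy contrast in the low-noise limit

Let $n_D$ be the number of digital sources, and put $r=\min(E,n_D)$. For $r$ orthonormal rows supported on the digital sources, define

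$$F(\mathbf p_1,\dots,\mathbf p_r)=\sum_{i=1}^r\big[H(\mathbf p_i\mathbf s)+\log\|\mathbf p_i\|_Q\big]. \tag{6}$$

**Theorem 3.** *Assume that at least $E$ sources are non-Gaussian. For any channel, every limit point $\mathbf G^*$ of a maximizing sequence has orthonormal rows and the following form.*

1. *Exactly $r$ rows are supported on the digital sources, and they minimize $F$.*
2. *Each remaining row is $\pm\mathbf e_j$, where $s_j$ is neither digital nor Gaussian.*
3. *A regular source is selected only if all the intermediate sources are selected. The regular sources selected have the smallest differential entropies in their class.*

*Proof.* Pass to a subsequence converging to $\mathbf G^*$. By (2), its rows $\mathbf g_i^*$ are orthonormal. Put

$$w_{ij}=(G_{ij}^*)^2,\qquad S_i=\{j:w_{ij}>0\},\qquad \tau_i=\sigma\|\mathbf g_i\|_Q/|\mathbf g_i| .$$

The matrix $(w_{ij})$ has row sums 1 and column sums at most 1. The ratio $\tau_i/\sigma$ is bounded above and away from zero, so Lemma 1 gives $h_{\tau_i}=h_\sigma+O(1)$.

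We need two estimates. First, $y_i$ has the law of $\sum_jG_{ij}(s_j+\tau_iZ_j)$. Discarding the terms outside $S_i$ gives

$$h(y_i)\ge h_{\tau_i}(\tilde{\mathbf g}_i\mathbf s)-o(1), \tag{7}$$

where $\tilde{\mathbf g}_i$ is $\mathbf g_i$ restricted to $S_i$ and normalized to unit length.

Second, let $\mathbf P$ be any fixed $E\times N$ matrix with orthonormal rows $\mathbf p_i$. The matrix

$$\big(\mathbf P(\mathbf I+\sigma^2\mathbf Q)\mathbf P^T\big)^{-1/2}\mathbf P=\mathbf P+O(\sigma^2)$$

satisfies the constraint. Since the sequence is maximizing, Lemma 1 gives

$$\sum_ih(y_i)\le\sum_ih_{\sigma\|\mathbf p_i\|_Q}(\mathbf p_i\mathbf s)+o(1). \tag{8}$$

*Step 1: each row lies in one class.* By (7) and the first inequality in (3), $h(y_i)\ge h_\sigma(s_j)-O(1)$ for every $j\in S_i$.

Fix $i$ and $j\in S_i$. Complete $(w_{ij})$ to a doubly stochastic matrix. Birkhoff's theorem gives an injection $\pi$ with $\pi(i)=j$ and $\pi(k)\in S_k$ for every $k$. Taking $\mathbf p_k=\mathbf e_{\pi(k)}$ in (8), we find

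$$\sum_k\big[h(y_k)-h_\sigma(s_{\pi(k)})\big]\le O(1).$$

Each term is bounded below, so each is bounded. Hence

$$h(y_i)=h_\sigma(s_j)+O(1)\qquad\text{for all }j\in S_i. \tag{9}$$

Fix one such injection $\pi$. Replacing $\mathbf e_{\pi(k)}$ in (8) by an unused vector $\mathbf e_l$ also gives

$$h_\sigma(s_{\pi(k)})\le h_\sigma(s_l)+O(1). \tag{10}$$

By (4) and (9), each $S_i$ is contained in one class, which we call the class of the row. By (4) and (10), the classes are filled in order. In particular, there are $r$ digital rows, and regular rows occur only after all the other sources are used. If there are $m$ regular rows, there are therefore at least $m$ non-Gaussian regular sources.

*Step 2: intermediate rows are not mixtures.* Suppose that, for an intermediate row, the largest squared coefficient of $\tilde{\mathbf g}_i$ has a limit smaller than 1. Lemmas 2 and 3, together with (7), give

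$$h(y_i)-\min_{j\in S_i}h_\sigma(s_j)\to\infty .$$

This contradicts (9). Thus $\mathbf g_i^*=\pm\mathbf e_j$ for some $j$, and (7) gives

$$h(y_i)\ge h_{\sigma\|\mathbf e_j\|_Q}(s_j)-o(1). \tag{11}$$

*Step 3: the remaining rows.* Let $h_{(1)}\le h_{(2)}\le\cdots$ be the entropies of the regular sources. Let $c_j\in[0,1]$ be the sum of $w_{ij}$ over the regular rows, so that $\sum_jc_j=m$. By (7), (3) and Lemma 1,

$$\sum_{i\text{ regular}}h(y_i)\ge\sum_{j\text{ regular}}c_jh(s_j)-o(1)\ge\sum_{k=1}^mh_{(k)}-o(1). \tag{12}$$

For a digital row, lower semicontinuity gives

$$h(y_i)-h(\sigma Z)=I(\mathbf s;y_i)+\log\|\mathbf g_i\|_Q\ge H(\mathbf g_i^*\mathbf s)+\log\|\mathbf g_i^*\|_Q-o(1). \tag{13}$$

Now apply (8) to a matrix made of the intermediate rows of $\mathbf G^*$, the $m$ regular sources of least entropy, and any $r$ orthonormal digital rows. By Lemma 1, the last group contributes $r\,h(\sigma Z)+F+o(1)$. Comparison with (11)–(13) proves part 1.

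Taking the digital rows of $\mathbf G^*$ themselves as the last group shows that both inequalities in (12) are asymptotic equalities. A Gaussian source has entropy strictly larger than $h_{(m)}$, so equality in the second forces $c_j=0$ for every Gaussian source. If some regular row were a mixture, Lemmas 2 and 3 would then add a positive constant to the first inequality. This is impossible, and parts 2 and 3 follow. □

**Corollary 1.** *Assume that at least $E$ sources are non-Gaussian. The minimum entropy contrast is consistent for every channel if and only if at most one source is digital.*

*Proof.* Sufficiency follows from Theorem 3.

Conversely, let $s_1,s_2$ be digital. Put $\mathbf u=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and

$$\mathbf Q=\mathbf I-(1-\delta^2)\mathbf u^T\mathbf u,\qquad 0<\delta<1. \tag{14}$$

This is realized by $\mathbf A=\mathbf Q^{-1/2}$ and white noise. Since every $Q_{jj}\ge1/2$, any $r$ distinct coordinate rows give $F\ge-\frac r2\log2$. On the other hand, $r$ orthonormal digital rows which include $\mathbf u$ give

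$$F\le r\sum_{j\text{ digital}}H(s_j)+\log\delta .$$

For small $\delta$ this is smaller, so no limit point is an extraction matrix. □

Consider, for example, sources which vanish with probability $1-d_j$, where $0<d_j<1$, and otherwise have a regular law. They are intermediate. The entropy of a mixture of two laws is within $\log 2$ of the average of their entropies, so $h_\sigma(s_j)=(1-d_j)\log\sigma+O(1)$. By Theorem 3 and (10), the contrast extracts the $E$ sparsest of them, whatever the channel.

## 5 The contrast for digital sources

The failure in Corollary 1 does not need an ill-conditioned channel. Take two equiprobable binary sources, one output, white noise of covariance $\sigma^2\mathbf I$, and

$$\mathbf A=\begin{pmatrix}2&2\\1&-1\end{pmatrix},\qquad\kappa=2 .$$

Then $F(\mathbf e_1)=F(\mathbf e_2)=\frac12\log\frac54$ and $F(\mathbf u)=0$. Every other direction has $F\ge\frac12\log2$. The minimum entropy output therefore converges to $\pm(s_1+s_2)/\sqrt2$.

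In the rest of this section, all sources have the same law on a finite alphabet, with entropy $H_s$.

**Theorem 4.** *Let $N\ge2$. Put $\kappa_c=\sqrt3$ if $E<N$, and $\kappa_c=2+\sqrt3$ if $E=N$.*

1. *For every $\kappa_0<\kappa_c$ there is an $H_0$ such that the contrast is consistent whenever $\kappa\le\kappa_0$ and $H_s\ge H_0$. The number $H_0$ depends only on $\kappa_0$ and $\kappa_c$.*
2. *For every $\kappa>\kappa_c$ there is a channel of condition number $\kappa$ on which, for standardized symmetric binomial sources of all sufficiently large orders, no limit point is an extraction matrix.*

The proof needs a lower bound on the entropy of a combination. We call a row *simple* if it has exactly two nonzero entries and these have equal modulus.

For the sum of two sources, the first bound below is due to Tao [15]; Wang [16] treats summands with different laws. Analogous questions for sets are solved in [17]. We need bounds that are uniform in the coefficients, and we derive them from the sampling method of Croot and Sisask [18] and the approximation of output statistics [19].

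**Lemma 4.** *For every $\varepsilon>0$ there is an $H_0$ with the following property. If $H_s\ge H_0$ and $\mathbf g$ has at least two nonzero entries, then*

$$H(\mathbf g\mathbf s)-H_s\ge\begin{cases}\frac12\log2-\varepsilon&\text{if }\mathbf g\text{ is simple},\\[2pt] \frac12\log3-\varepsilon&\text{otherwise}.\end{cases}$$

*Proof.* Discarding terms does not increase the entropy, and scaling does not change it. It is enough to treat $Y=s_1+\lambda s_2$ with $\lambda\ne0$, and $Y=s_1+\lambda s_2\pm s_3$ with $\lambda=\pm1$. If $\lambda=p/q\neq\pm1$ is rational and in lowest terms, we exchange the two sources if necessary so that $|p|\ge2$.

Let $\nu$ be the law of $Y_0=s_1+\lambda s_2$, and let $\rho(t)=\|\nu-\nu^t\|$. We may assume $H(Y_0)\le H_s+1$, so that $I(s_1;Y_0)=I(s_2;Y_0)\le1$.

*Step 1: an almost-period.* Fix $\delta>0$. We show that, once $H_s$ exceeds a number depending only on $\delta$, some $t\ne0$ satisfies

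$$\rho(t)+\rho(\lambda t)\le\delta. \tag{15}$$

Let $(U,V)$ be $(s_1,\lambda s_2)$ in either order, and let $V_1,\dots,V_k$ be independent copies of $V$. Put $f_v=d\mu_U^v/d\nu$, and split $f_v$ according to whether it exceeds a level $L>1$.

The average of the $k$ lower parts has mean error at most $\sqrt{L/k}$ in $L^1(\nu)$, by a variance bound. The upper parts contribute at most $2\Pr[f_V(Y_0)>L]$. Moreover, $\mathbb E\log f_V(Y_0)\le1$, and the negative part of $\log f_V(Y_0)$ has mean at most $1/e$. Markov's inequality gives

$$\mathbb E\Big\|\nu-\frac1k\sum_{i=1}^k\mu_U^{V_i}\Big\|\le\sqrt{\frac Lk}+\frac3{\log L}. \tag{16}$$

Choose $L$ and $k$ so that this is at most $\delta/8$.

Take independent copies $T,s_1^{(i)},s_2^{(i)}$ of a source, and let

$$\Theta=\big(T+\lambda s_2^{(i)},\ s_1^{(i)}+\lambda T\big)_{i\le k}.$$

Its $2k$ entries are independent given $T$, so $I(T;\Theta)\le2k$. Translating (16) shows that each of $\nu^T$ and $\nu^{\lambda T}$ is within mean distance $\delta/8$ of a function of $\Theta$.

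Let $T'$ be a conditionally independent copy of $T$ given $\Theta$. Then

$$\mathbb E\big[\rho(T-T')+\rho(\lambda(T-T'))\big]\le\delta/2 ,$$

so $t=T-T'$ satisfies (15) with probability at least $1/2$.

Let $\alpha$ be the largest atom of a source. By (5), $\alpha\le(1+\log2)/H_s$. Two independent copies agree with probability at most $\alpha$, so data processing gives

$$\Pr[T=T']\,\log(1/\alpha)\le I(T;T')+\log2\le2k+\log2 .$$

For large $H_s$ we get $\Pr[T=T']<1/2$, and a nonzero $t$ exists.

*Step 2: adding almost-periods costs little.* Let $\xi$ be independent of $Y$ and take $\ell$ values. Then

$$H(Y+\xi)-H(Y)=I(\xi;Y+\xi)\le\ell\max_{w,w'}\|\mu_Y^w-\mu_Y^{w'}\|, \tag{17}$$

where $w,w'$ range over the values of $\xi$. Indeed, the density $f$ of $\mu_Y^w$ with respect to the law of $Y+\xi$ satisfies $|f-1|\le1/\Pr[\xi=w]$. The term of the mutual information belonging to $w$ is thus at most $\Pr[\xi=w]\int(f-1)^2\le\int|f-1|$.

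Each $\xi$ below takes values in $\{0,t,2t\}$ or in $\{0,t,\lambda t,t+\lambda t\}$. Translates of $Y$ are at least as close as those of $Y_0$. So (15) and (17) give

$$H(Y)\ge H(Y+\xi)-8\delta .$$

*Step 3: lower bounds for $H(Y+\xi)$.* Suppose first that $\lambda=\pm1$ or that $\lambda$ is irrational. Write $Y=V_1+\dots+V_n$ for its $n\in\{2,3\}$ independent terms. Identify $\Lambda=t\mathbb Z+\lambda t\mathbb Z$ with $\mathbb Z^d$, using the basis $t$ when $d=1$ and the basis $t,\lambda t$ when $d=2$.

Let $u_1,\dots,u_n$ be independent and uniform on $[0,1)^d$, and put $\xi=\lfloor\sum u_j\rfloor\in\Lambda$. Writing bars for classes modulo $\Lambda$, we have

$$H(Y+\xi)\ge H\Big(\sum_j\bar V_j\Big)+H(Y+\xi\mid\bar V_1,\dots,\bar V_n).$$

The first term is at least $\frac1n\sum_jH(\bar V_j)$. Given the classes, the $V_j$ are independent and, after translation, take values in $\mathbb Z^d$. Then $Y+\xi$ is the integer part of $\sum_j(V_j+u_j)$, so its entropy is at least the differential entropy of that sum. By Theorem 1, the second term is at least $\frac1n\sum_jH(V_j\mid\bar V_j)+\frac d2\log n$. Altogether,

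$$H(Y+\xi)\ge H_s+\tfrac d2\log n .$$

The gain is $\frac12\log2$ or $\frac12\log3$ when $\lambda=\pm1$, and $\log2$ when $\lambda$ is irrational.

It remains to treat $\lambda=p/q$ with $|p|\ge2$. Put $\Lambda=t\mathbb Z[1/q]$. Then $\lambda\Lambda=p\Lambda\subset\Lambda$ and $t\notin\lambda\Lambda$. Let $\xi$ be uniform on $\{0,t\}$. Decomposing modulo $\lambda\Lambda$, and conditioning the second term also on $s_1$ and $\xi$, gives

$$\begin{aligned}H(Y+\xi)&\ge H(s_1+\xi\bmod\lambda\Lambda)+H(\lambda s_2\mid\lambda s_2\bmod\lambda\Lambda)\\&\ge\big[H(s_1\bmod\Lambda)+\log2\big]+\big[H_s-H(s_2\bmod\Lambda)\big]=H_s+\log2 .\end{aligned}$$

Since $\log2>\frac12\log3$, the choice $\delta=\varepsilon/8$ completes the proof. □

*Proof of Theorem 4.* For part 1, Theorem 3 shows that it is enough to improve $F$ strictly at every row-orthonormal matrix which is not an extraction matrix. We take $\varepsilon$ in Lemma 4 small, depending on $\kappa_0$ and $\kappa_c$.

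The simple rows of such a matrix have equal or disjoint supports. Call two simple rows with the same support *twins*. Suppose that $\mathbf g$ is simple with support $\{j,l\}$, and let $\mathbf g'$ be a unit vector orthogonal to it with the same support. Then

$$Q_{jj}+Q_{ll}=\|\mathbf g\|_Q^2+\|\mathbf g'\|_Q^2. \tag{18}$$

Replace any pair of twins by $\mathbf e_j,\mathbf e_l$. By (18),

$$\sqrt{Q_{jj}Q_{ll}}\le\tfrac12(\kappa+\kappa^{-1})\|\mathbf g\|_Q\|\mathbf g'\|_Q .$$

So $F$ decreases by at least $\log2-2\varepsilon-\log\frac{\kappa+\kappa^{-1}}2$. This is positive for $\kappa\le\kappa_0<2+\sqrt3$.

Suppose that $\kappa\le\kappa_0<\sqrt3$. Replace each simple row without a twin by whichever of $\mathbf e_j,\mathbf e_l$ has the smaller $Q$-norm. By (18), this saves at least

$$\tfrac12\log2-\varepsilon-\tfrac12\log\tfrac{1+\kappa^2}2>0 .$$

Replace each remaining mixed row by an unused coordinate vector. This saves at least $\frac12\log3-\varepsilon-\log\kappa>0$. The result is an extraction matrix with smaller $F$.

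Suppose now that $E=N$ and $\kappa\le\kappa_0<2+\sqrt3$. After removing coordinate rows and twins, with their columns, we are left with an $m\times m$ orthogonal block. At most $m/2$ of its rows are simple. Replacing it by the identity therefore saves at least $m(\frac14\log6-\varepsilon)$ in the entropy terms.

To bound the change in the noise terms, scale $\mathbf Q$ so that $\lambda_{\min}(\mathbf Q)=1$. The numbers $q_i=\|\mathbf g_i\|_Q^2$ lie in $[1,14]$, where $\log q\ge(q-1)/5$. Their mean $\bar q$ over the block equals the mean of the corresponding $Q_{jj}$. Hence

$$\frac1m\Big(\sum_j\log Q_{jj}-\sum_i\log q_i\Big)\le\log\bar q-\frac{\bar q-1}5\le\log5-\frac45<\frac12\log6 .$$

The noise terms increase by at most $\frac m2(\log5-\frac45)$, which is less than the saving. This proves part 1.

For part 2, the binomial law with parameters $(n,\frac12)$ has entropy $\frac12\log(\pi en/2)+o(1)$. Thus $H(s_1\pm s_2)=H_s+\frac12\log2+o(1)$ as $n\to\infty$.

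If $E<N$, let $\mathbf Q$ have eigenvalue 1 on the span of $\mathbf u,\mathbf e_3,\dots,\mathbf e_{E+1}$ and eigenvalue $\kappa^2$ on its orthogonal complement. These rows give $F=EH_s+\frac12\log2+o(1)$. Every extraction matrix gives $F\ge EH_s+\frac12\log\frac{1+\kappa^2}2$, which is larger for large $n$ when $\kappa>\sqrt3$.

If $E=N$, let $\mathbf Q$ have eigenvalue 1 on $\mathbf u$ and $\kappa^2$ on its complement. Replacing $\mathbf e_1,\mathbf e_2$ by $(\mathbf e_1\pm\mathbf e_2)/\sqrt2$ changes $F$ by $\log(2\kappa)-\log\frac{1+\kappa^2}2+o(1)$. This is negative for large $n$ when $\kappa>2+\sqrt3$. □

For the usual amplitude constellations we can also say what the contrast finds on an arbitrary channel.

**Theorem 5.** *Let $E=1$, and let the sources be uniform on $M$ equally spaced points. Fix the channel and $\varepsilon>0$. For all sufficiently large $M$, every limit point as $\sigma\to0$ is proportional to an integer vector $\mathbf a$ with coprime entries such that*

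$$\|\mathbf a\|_Q^2\le(1+\varepsilon)\,\frac{\pi e}6\,\min_{\mathbf b\in\mathbb Z^N\setminus\{0\}}\|\mathbf b\|_Q^2 .$$

*Proof.* Shannon entropies are unchanged if we take the alphabet to be $\{0,\dots,M-1\}$. A limit point $\mathbf g$ minimizes $F$, so comparison with $\mathbf e_1$ gives $H(\mathbf g\mathbf s)\le\log M+\log\kappa$.

Suppose that two nonzero entries of $\mathbf g$ have ratio $p/q$ in lowest terms, and put $L=\max(|p|,|q|)$. Put $L=\infty$ if the ratio is irrational. Each value of the corresponding two-term combination has at most $1+M/L$ preimages. Hence

$$H(\mathbf g\mathbf s)\ge2\log M-\log(1+M/L).$$

For $M\ge2\kappa$ this forces $L\le2\kappa$. So $\mathbf g$ is proportional to a vector $\mathbf a$ with coprime integer entries, taken from a finite set independent of $M$.

Let $\mathbf z$ be uniform on $[0,1)^N$ and independent of $\mathbf s$, and put $\xi=\lfloor\mathbf a\mathbf z\rfloor$. By Theorem 1,

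$$H(\mathbf a\mathbf s+\xi)\ge h\big(\mathbf a(\mathbf s+\mathbf z)\big)\ge\log M+\log|\mathbf a| .$$

Each value of $\xi$ equals $\mathbf a\mathbf k$ for some fixed integer vector $\mathbf k$. Translating $\mathbf s$ by $\mathbf k$ changes its law by $O(1/M)$ in total variation. By (17), we may therefore remove $\xi$ at a cost $O(1/M)$, and

$$F(\mathbf g)\ge\log M+\log\|\mathbf a\|_Q-O(1/M).$$

For any nonzero integer vector $\mathbf b$, add an independent uniform variable on $[0,1)$ to $\mathbf b\mathbf s$ and use the Gaussian bound on entropy. This gives

$$H(\mathbf b\mathbf s)\le\tfrac12\log\Big(2\pi e\,\frac{|\mathbf b|^2(M^2-1)+1}{12}\Big)\le\log M+\log|\mathbf b|+\tfrac12\log\frac{\pi e}6 .$$

The inequality $F(\mathbf g)\le F(\mathbf b/|\mathbf b|)$ proves the theorem. □

The quantity $\sigma^2\|\mathbf a\|_Q^2$ is the noise power with which channel inversion recovers the combination $\mathbf a\mathbf s$. An integer-forcing receiver chooses its combinations to make this power small [10]. By Theorem 5, the blind contrast asymptotically comes within the factor $\pi e/6$, or about 1.53 dB, of the best choice.

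## 6 Multichannel blind deconvolution

Let the sources now be mutually independent, temporally i.i.d. processes with zero mean and unit variance, and let

$$\mathbf x[n]=(\mathbf A*\mathbf s)[n]+\sigma\mathbf v[n].$$

The noise is an independent stationary Gaussian process with spectral density $\mathbf R(\omega)$. We assume that $\mathbf A(\omega)$, $\mathbf R(\omega)$ and their inverses are bounded. As in [4], we maximize $-\sum_ih(y_i[0])$ over two-sided square-summable filters whose outputs satisfy $\mathrm{Cov}_{\mathbf y,\mathbf y}[n]=\delta[n]\mathbf I_E$.

An *extraction filter* is an extraction matrix with an arbitrary integer delay in each row. The contrast is *consistent* if, along every maximizing sequence, the $\ell^2$ distance from $\mathbf G=\mathbf W*\mathbf A$ to the set of extraction filters tends to zero.

**Theorem 6.** *Assume that at least $E$ sources are non-Gaussian. The contrast is consistent for every such convolutive channel if and only if at most one source is digital.*

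*Proof.* Put $\mathbf Q=\mathbf A^{-1}\mathbf R\mathbf A^{-H}$, let $|\mathbf g|$ be the $\ell^2$ norm of a row filter, and define

$$\|\mathbf g\|_Q^2=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbf g(\omega)\mathbf Q(\omega)\mathbf g(\omega)^H\,d\omega .$$

The constraint is $\mathbf G(\mathbf I+\sigma^2\mathbf Q)\mathbf G^H=\mathbf I_E$ at almost every frequency. It implies $|\mathbf g_i|\to1$ and $\sum_i|G_{ij}(\omega)|^2\le1$.

The filters need not converge. However, any subsequence has a further subsequence along which the largest squared tap of each row converges and the limits

$$w_{ij}=\lim\sum_kG_{ij}[k]^2$$

exist. As before, $(w_{ij})$ has row sums 1 and column sums at most 1. Define $S_i$ and $\tau_i$ as in Section 4, and let $\tilde{\mathbf g}_i$ retain all the taps of the sources in $S_i$.

Estimate (7) holds because the delayed samples are independent. Estimate (8) holds for constant $\mathbf P$, because the correction made there is $O(\sigma^2)$ uniformly in frequency, and hence in $\ell^2$. Both (3) and Lemma 3 allow infinitely many terms, and only finitely many pairs of laws occur.

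Steps 1 and 2 of the proof of Theorem 3 therefore apply, as does (12). In particular, each intermediate row has one tap whose modulus tends to 1. Since $\|\cdot\|_Q$ is invariant under delays, such a row satisfies (11).

Suppose that at most one source is digital. If there is one, say $s_j$, its row has $w_{ij}=1$. As $|G_{ij}(\omega)|\le1$, we get $|G_{ij}(\omega)|^2\to1$ in $L^1$, while the other entries of the row tend to zero in $L^2$. Thus $\|\mathbf g_i\|_Q\to\|\mathbf e_j\|_Q$, and (7) and (3) give (11) for this row too.

Apply (8) to the digital and intermediate sources already selected, together with the $m$ regular sources of least entropy. All the bounds (11) and (12) must be asymptotic equalities. As before, Gaussian sources receive no weight. If the largest squared tap of a digital or regular row had a limit below 1, Lemmas 2 and 3 would improve its bound by a positive constant, which is impossible.

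So every row has one tap whose modulus tends to 1. The corresponding sources are distinct, by the bound on the column sums. This proves consistency.

Conversely, suppose that two sources are digital, and use the memoryless channel (14) with small $\delta$. If a maximizing sequence approached the extraction filters along a subsequence, every row would satisfy (11), and by Step 1 exactly $r$ rows would be digital. Replace these by the $r$ rows containing $\mathbf u$ that were used in Corollary 1, and keep the other selected sources. The resulting constant matrix contradicts (8). □

## 7 Conclusions

For sources of finite variance, at least $E$ of them non-Gaussian, the minimum entropy contrast survives vanishing Gaussian noise on every admissible channel exactly when at most one source is digital. This holds for instantaneous mixtures and for convolutive mixtures of i.i.d. sources. The reason is that mixing an intermediate source with another source has an entropy cost which grows without bound, whereas the benefit of collecting less noise stays bounded.

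For two digital sources both effects are bounded, and they compete. In instantaneous mixtures with a common alphabet of large entropy, this competition gives the sharp thresholds $\sqrt3$ and $2+\sqrt3$. With one output and large uniform, equally spaced alphabets, it turns the contrast into an approximate search for a shortest lattice vector.

These results concern the global maxima of the exact contrast. They make no claim about local maxima, rates of convergence or estimation from finite samples.
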